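# The Rank of the Potential-Outcome Tensor in Time-Series Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor marginal structural models arrange mean potential outcomes by unit, period and the last $k$ treatments, and assume that this tensor has low rank. We ask what rank the underlying causal graph actually produces. Each unit has a confounder with $d$ states and its own transition matrices, which may mix arbitrarily slowly. In a stationary environment the largest possible rank is $\Theta(k^{(d-1)^2+1})$. If treatment changes transition probabilities by a bounded factor and a small entrywise error is allowed, it is $\Theta((\log k)^{d-1})$. Our main result concerns the policy-weighted norm in which these models are fitted. Under positivity and mild conditions on the dynamics, the rank needed for a fixed accuracy is bounded independently of the number of units, the number of periods, $k$ and the mixing times. This holds even when period shocks act on the dynamics. Without positivity, no such bound exists.

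## 1 Introduction

A treatment given over many periods often acts through a state that changes slowly. Consider a subscription service that sends offers to customers who are active, occasional or dormant. The state determines who receives an offer, and offers change the state. Some customers switch every week, and others once in several years.

A second example is a chronic disease with a few stages. The stage guides prescriptions, prescriptions affect progression, and progression rates can differ between patients by orders of magnitude.

In both examples the state is a time-varying confounder, and each unit responds to a long treatment history in its own way. Mandal and Parkes [1] proposed to handle such problems by placing the mean potential outcomes in a tensor indexed by $N$ units, $T$ periods and $2^k$ histories, and assuming that it has low rank. However, this tensor is determined by the dynamics of the confounder. There are two reasons to doubt that its rank is low: (a) its entries are long products of unit-specific matrices, and (b) a slow unit remembers its entire history. The simulations in [1] also suggest that marginalizing over covariates raises the rank.

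In this work, we determine how the rank grows with $k$ when the confounder has $d$ states.

**Contributions**: Theorem 1 shows that, in the weighted norm of [1], a rank independent of $N$, $T$ and $k$ approximates every unit to a given accuracy. The units may all have different dynamics, and neither the confounders nor the treatments need to mix. The bound comes from positivity, which is normally assumed for identification. Proposition 1 shows that it fails without positivity. Theorems 2 and 3 give the sharp orders $(\log k)^{d-1}$ and $k^{(d-1)^2+1}$ for the entrywise approximate rank and the exact rank. The main tool is a relative perturbation bound for time-inhomogeneous Markov chains that involves neither the horizon nor a mixing time.

### 1.1 Related Work

Marginal structural models are due to Robins [2], and their history-restricted form to Neugebauer et al. [3]. Low rank is a starting assumption both in [1] and in matrix completion for panels [4].

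Several papers derive low rank from a generative model. Udell and Townsend [5] show that analytic latent variable models have approximate rank logarithmic in the matrix size. With $2^k$ histories, this bound is at best linear in $k$. Agarwal et al. [6] discretize Lipschitz latent models of one-step dynamics. Over $k$ steps the Lipschitz constant can have order $k$, so this method gives $k^{O(d^2)}$. The closest causal result is that of Agarwal et al. [7], who show that linear systems with additive treatments yield factor models of dimension linear in the horizon. Truncating the history, as in [8] or in classical Volterra approximation [9], removes the dependence on $k$ but requires uniformly fading memory. We know of no earlier bound for this tensor that is free of both $k$ and the mixing time.

O'Cinneide [10] proved relative perturbation bounds for homogeneous chains. Lemma 1 below is a stability statement in the sense of Saloff-Coste and Zúñiga [11]. Its geometric weights adapt an idea of Hendrickx and Tsitsiklis [12] to arbitrary stationary laws. Related sensitivity bounds for branching programs lose powers of the logarithm of the length [13], unless the program is regular [14]. We borrow from [13, 14] the induction from first to higher order. We also use Barvinok's interpolation method [15] and Maurey's sampling argument [16].

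## 2 Model

Unit $i$ has a confounder $L_{i,t}\in[d]$, a treatment $A_{i,t}\in\{0,1\}$ and an outcome $Y_{i,t}$. Period $t$ has a type $z_t\in[m]$, shared by all units, which represents a season or a common shock. The sequence $z_1,\dots,z_T$ is arbitrary. Throughout, $d\ge2$ and $2\le k\le T/2$.

Distributions are row vectors. Inequalities and absolute values of matrices are entrywise. We write $P\asymp_K G$ for $K^{-1}G\le P\le KG$. Tensor rank means CP rank.

### 2.1 Outcome Model

All the following objects may differ between units, and we suppress the index $i$. Given the past and $(L_t,A_t)=(x,b)$, the next state has law $P_{z_t,b}(x,\cdot)$, and $Y_t$ has mean $y_{z_t,b}(x)\in[-1,1]$. Interventions on the treatments leave these mechanisms unchanged.

### 2.2 Sequentially Randomized Experiment

We require two properties.

1. *Positivity.* Given the past and $L_t$, each treatment has probability at least $\delta>0$.
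2. *Equilibrium start.* We have $\Pr[A_t=b\mid L_t=x]=\pi_{z_t}(b\mid x)$ for some $\pi_z(b\mid x)\ge\delta$. Put
$$P_{z,\star}(x,\cdot)=\sum_b\pi_z(b\mid x)P_{z,b}(x,\cdot),\qquad G=P_{1,\star}.$$
The law $\rho$ of $L_1$ satisfies $\rho G=\rho$.

The second property covers policies that depend on $(L_t,z_t)$, started in the equilibrium of period type 1. For $m=1$ it also covers every stationary process $(L_t,A_t)$, however long the policy's memory.

### 2.3 Quantities to Approximate

As in [1], we intervene on the last $k$ treatments and let earlier ones follow the policy. For $k\le t\le T$ and $a\in\{0,1\}^k$, the mean potential outcome is
$$
\mathbf T^\star[i,t,a]=\rho\,P_{z_1,\star}\cdots P_{z_{t-k},\star}\;P_{z_{t-k+1},a_1}\cdots P_{z_{t-1},a_{k-1}}\;y_{z_t,a_k}.\tag{1}
$$

A *reference process* is a binary process $A_1,\dots,A_T$. It is *positive* if $\Pr[A_t=b\mid A_{1:t-1}]\ge\delta$ for all $t$ and $b$. The treatments of a fixed unit, or of a randomly drawn unit, form such a process. Put $W(t,a)=\sqrt{\Pr[A_{t-k+1:t}=a]}$ and
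$$
\|f\|_W^2=\frac1{T-k+1}\sum_{t=k}^T\sum_aW(t,a)^2f(t,a)^2 .
$$
Up to normalization, this is the norm in which [1] fits each unit's slice $\mathbf T^\star[i]$.

## 3 Rank of the Outcome Tensor

The main theorem uses two additional assumptions on each unit.

**A.1** *Bounded Period Effects*: $P_{z,b}\asymp_K P_{1,b}$ for all $z$ and $b$.

**A.2** *Overlapping Transitions*: For every $x$, the total variation distance between $P_{1,0}(x,\cdot)$ and $P_{1,1}(x,\cdot)$ is at most $1-\kappa$, where $\kappa>0$.

Assumption A.2 holds, for example, if each state persists with probability at least $\kappa$ under both treatments. Transition probabilities may be arbitrarily small, and treatment may switch a transition on or off.

### 3.1 Weighted Approximation

**Theorem 1.** *For every $\varepsilon>0$ there is a finite $R=R(d,m,K,\kappa,\delta,\varepsilon)$ with the following property. For all $N,T,k$, every population satisfying A.1 and A.2, and every positive reference process, some tensor $\mathbf T$ of rank at most $R$ satisfies*
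$$\|\mathbf T^\star[i]-\mathbf T[i]\|_W\le\varepsilon\qquad\text{for every unit }i.$$
*Moreover, $\mathbf T[i,t,a]$ depends on $a$ only through a set of at most $R$ coordinates, which is the same for all $i$ and $t$.*

The weights in [1] may also depend on the unit, and the approximation algorithm there assumes that they have $s$ distinct unit slices. Applying Theorem 1 to each of the $s$ groups gives rank at most $sR$. Changing $a_k$ alters $W^2$ by a factor of at most $1/\delta$, so the contrasts that define the average effect on the treated are also approximated.

The proof is in Appendix A, and has three main ideas. First, positivity lets us add a little noise to every transition, at a total cost independent of $k$. Second, the noisy outcome is close to a bounded-depth expression in products and moving averages of past treatments and shocks. Third, these moving averages may have any time scale, but their transfer functions are rational of degree at most $d$. Since the norm averages over sliding windows, the spectral theorem applies, and boundedly many such averages approximate all the others.

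**Proposition 1.** *Theorem 1 is false for reference processes that are not positive, already for $d=2$, $m=1$, $\kappa=1/2$ and $\varepsilon=1/10$.*

### 3.2 Entrywise Approximation

For the remaining results take $m=1$ and drop $z$ from the notation. Then (1) becomes $\rho P_{a_1}\cdots P_{a_{k-1}}y_{a_k}$. Fix $d$ and $K>1$, and consider populations in which each unit has $P_0\asymp_KP_1$. Let $r_\varepsilon(k)$ be the least $r$ such that the tensor of every such population is within $\varepsilon$, in each entry, of a tensor of rank at most $r$.

**Theorem 2.** *For each fixed $\varepsilon>0$, we have $r_\varepsilon(k)=O((\log k)^{d-1})$. If also $\varepsilon\le\frac14\left(\frac{K-1}{2K+2}\right)^{d-1}$, then $r_\varepsilon(k)=\Theta((\log k)^{d-1})$.*

The averaging in Theorem 1 is therefore essential. The exponent counts time scales. A unit has $d-1$ nontrivial eigenvalues, and each can select one of about $\log k$ scales. The proof is in Appendix B.

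### 3.3 Exact Rank

**Theorem 3.** *We have $r_0(k)=\Theta(k^{(d-1)^2+1})$. The upper bound also holds without the condition $P_0\asymp_KP_1$.*

Thus no fixed rank is exactly correct for all $k$. A binary confounder can produce rank of order $k^2$, and a ternary one rank of order $k^5$. Appendix C proves Theorem 3 and Proposition 1.

## 4 Conclusion and Future Work

For finite-state confounders, the assumption of bounded rank is false in general as an identity, but holds as an approximation in the norm used for fitting. These results concern approximation error and do not bound sampling error. The constant $R$ in our proof is very large, and its true dependence on $d$ and $\varepsilon$ is open. We also do not know whether A.2 or the equilibrium start can be removed, or whether the bound survives when every unit has its own weights.

## A Proof of Theorem 1

The lemmas used here are proved in Appendix D. Constants depend only on $d,m,K,\kappa,\delta,\varepsilon$. The support of $\rho$ is closed under $G$, and hence under every $P_{z,b}$. We delete the other states and assume $\rho>0$.

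A *filter* is a real sequence $h(s)=uM^{s-1}v$, $s\ge1$, with $\sum_s|h(s)|\le1$, where $M$ has order at most $d$ and spectral radius at most 1. Its transfer function is $\hat h(w)=\sum_sh(s)w^s$.

**Step 1: Smoothing.** Put
$$\bar P=\tfrac12(P_{1,0}+P_{1,1}),\qquad P^\eta_{z,b}=(1-\eta)P_{z,b}+\eta\bar P\quad(b=0,1),\qquad P^\eta_{z,\star}=P_{z,\star}.$$
Let $\mathbf T^\eta$ be (1) computed with these matrices. All entries lie in $[-1,1]$. By Lemma 5, we can therefore fix a constant $\eta\in(0,1)$ with $\|\mathbf T^\star[i]-\mathbf T^\eta[i]\|_W\le\varepsilon/3$ for all $i$.

We have $G\asymp_{1/\delta}\bar P$, $P_{z,\star}\asymp_{K/\delta}\bar P$ and $\eta\bar P\le P^\eta_{z,b}\le2K\bar P$. So there is a constant $K'$ with $P^\eta_c\asymp_{K'}G$ for every label $c\in[m]\times\{0,1,\star\}$. Put $E_c=(P_c^\eta-G)/K'$.

**Step 2: Expansion.** Let $\mathcal H$ be the Hilbert space of sequences $(F(t))_{t\in\mathbb Z}$ of functions of the reference process, with
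$$\|F\|^2=\frac1T\sum_{t\in\mathbb Z}\mathrm E|F(t)|^2 .$$
The shift $(UF)(t)=F(t-1)$ is unitary, whether or not the process is stationary. For $b\in\{0,1\}$ define
$$\xi_{z,\star}(t)=1\{1\le t\le T,\ z_t=z\},\qquad\xi_{z,b}(t)=1\{1\le t\le T,\ z_t=z,\ A_t=b\},$$
$$\chi_{z,\star}(\ell)=1\{\ell\ge k\},\qquad\chi_{z,b}(\ell)=1\{\ell<k\}.$$
In $\mathbf T^\eta[i,t,A_{t-k+1:t}]$, the matrix used at time $t-\ell$ is $G+K'\sum_cE_c\,\xi_c(t-\ell)\chi_c(\ell)$.

A *term of order $q$* is an element of $\mathcal H$ of the form
$$
H(t)=\xi_{c_{q+1}}(t)\sum_{s_1,\dots,s_q\ge1}\ \prod_{j=1}^qh_j(s_j)\,\xi_{c_j}(t-\ell_j)\,\chi_{c_j}(\ell_j),\qquad\ell_j=s_j+\dots+s_q,\tag{2}
$$
where the $h_j$ are filters. Every term has norm at most 1. By Lemma 3, there are constants $Q$ and $B$ such that, for each unit, $\mathbf T^\eta[i,t,A_{t-k+1:t}]$ is pointwise within $\varepsilon/3$ of a linear combination of terms of order at most $Q$. The coefficients depend only on the unit, and their absolute values sum to at most $B$.

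Call a family in $\mathcal H$ *small* if, for every $\theta>0$, it has a $\theta$-net whose size is bounded in terms of $\theta$ and the constants. We show that the terms of each order $q\le Q$ form a small family.

**Step 3: Terms without cutoffs.** With the factors $\chi$ omitted, (2) equals
$$\xi_{c_{q+1}}\hat h_q(U)\,\xi_{c_q}\cdots\hat h_1(U)\,\xi_{c_1}.\tag{3}$$
These elements form a small family, by induction on $q$. For $q=0$ there are at most $3m$ of them. For the inductive step, take a net at order $q-1$ and apply Lemma 4(b) to each of its points. Errors are not amplified, because $\hat h(U)$ and multiplication by $\xi_c$ are contractions.

**Step 4: Removing the cutoffs.** Let $\bar k=k-\frac12$ and $0<\theta\le\frac12$. Choose a polynomial $p:[0,1]\to[0,1]$, depending only on $\theta$, such that
$$|p(e^{-u})-1\{u<1\}|\le\theta\qquad\text{for }u\ge0,\ |u-1|\ge\theta.$$
Replace each cutoff $\chi_{c_j}(\ell_j)$ by $p(e^{-\ell_j/\bar k})$ or by one minus this value, as appropriate.

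Fix $j$ and consider the tuples with $|\ell_j-\bar k|<\theta\bar k$. Since $\bar k$ is a half-integer, this range contains at most $4\theta\bar k$ integers. Some summand $s_l$ of $\ell_j$ is at least $\bar k/(2q)$, and then $|h_l(s_l)|\le2qd2^d/\bar k$ by Lemma 4(a). Summing first over $s_l$ shows that these tuples have total weight $\sum\prod_l|h_l(s_l)|\le8q^2d2^d\theta$. The replacement therefore changes $H$ by $O(\theta)$, uniformly in $k$.

Now expand the polynomials. We have $e^{-n\ell_j/\bar k}=\prod_{l\ge j}e^{-ns_l/\bar k}$, and a filter multiplied by $e^{-ns/\bar k}$ is a filter. So the modified term is a linear combination of elements (3), with length and coefficients bounded in terms of $q$ and $\theta$. By Step 3, such combinations have a $\theta$-net of bounded size. As $\theta$ is arbitrary, the terms form a small family.

**Step 5: Separating periods from histories.** Put $\theta=\varepsilon/(9B)$, and take a $\theta$-net of constant size that consists of terms. By (2), each net point lies in the closed absolutely convex hull of the monomials
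$$\xi_{c_{q+1}}(t)\prod_j\xi_{c_j}(t-\ell_j)\chi_{c_j}(\ell_j),$$
which have norm at most 1. It is thus the mean of a random element that is zero or a signed monomial. The average of $n$ independent copies has mean squared error at most $1/n$. Hence each net point is within $\theta$ of a combination of $\lceil\theta^{-2}\rceil$ monomials.

This gives one list of constantly many monomials whose span is within $2\theta$ of every term. A nonzero monomial involves $A_{t-\ell}$ only for $\ell<k$. For $k\le t\le T$ it therefore equals $v(t)\,w(A_{t-k+1:t})$, where $w$ depends on at most $Q+1$ coordinates.

Since $T-k+1\ge T/2$, passing from $\|\cdot\|$ to $\|\cdot\|_W$ costs a factor of at most $\sqrt2$. So each slice $\mathbf T^\star[i]$ is within $2\varepsilon/3+2\sqrt2B\theta\le\varepsilon$ of a combination $\sum_ju_j(i)v_j(t)w_j(a)$ of the listed monomials. ∎

## B Proof of Theorem 2

**Upper bound.** Each row of $G$ is a mixture of the corresponding rows of $P_0$ and $P_1$, so $P_b\asymp_KG$. By Lemma 3, a unit's outcome is uniformly within $\varepsilon/2$ of a combination, with bounded total coefficient, of functions
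$$a\mapsto1\{a_k=b_{q+1}\}\sum_{s:\ \ell_1<k}\ \prod_{j=1}^qh_j(s_j)1\{a_{k-\ell_j}=b_j\},\qquad q\le Q.$$
All these filters have the form $uG^{s-1}v$, with the unit's own $G$. Changing each filter by $\theta$ in $\ell^1([k])$ changes the function by at most $q\theta$. It suffices, for each fixed $\theta$, to divide the stochastic matrices $G$ into $O((\log k)^{d-1})$ classes such that the filters of each class have an $O(\theta)$-net of bounded size in $\ell^1([k])$. Each class then contributes a bounded amount to the rank.

*Expansion in eigenvalues.* We use the classical Takenaka–Malmquist expansion. Let $\|\cdot\|_1$ denote the sum of the absolute Fourier coefficients on the unit circle, which is submultiplicative. For $|\lambda|<1$ put
$$g_\lambda(w)=\frac{1-|\lambda|}{1-\lambda w},\qquad B_\lambda(w)=\frac{w-\bar\lambda}{1-\lambda w}=-\bar\lambda+(1+|\lambda|)\,w\,g_\lambda(w).$$
Then $\|g_\lambda\|_1=1$ and $\|B_\lambda\|_1\le3$. Also $\|1/B_\lambda\|_1\le3$, since $1/B_\lambda=\overline{B_\lambda}$ on the circle.

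Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $G$ in the open unit disc, with multiplicity. Then $n\le d-1$. A filter tends to zero, so eigenvalues of modulus one do not contribute to it. Hence $f(w)=\hat h(w)/w$ is a polynomial of degree less than $n$ divided by $\prod_j(1-\lambda_jw)$.

Put $c_1=(1+|\lambda_1|)f(\bar\lambda_1)$, so that $|c_1|\le2\|f\|_1$. The function $f-c_1g_{\lambda_1}$ vanishes at $\bar\lambda_1$. It therefore equals $B_{\lambda_1}f_1$, where $f_1$ has the same form for $\lambda_2,\dots,\lambda_n$ and $\|f_1\|_1\le9\|f\|_1$. Iterating gives
$$f=\sum_{j=1}^nc_j\,g_{\lambda_j}\prod_{l<j}B_{\lambda_l},\qquad|c_j|\le2\cdot9^{j-1}.\tag{4}$$

*Location of the eigenvalues.* By Dmitriev and Dynkin [17], each eigenvalue $\nu$ of a stochastic matrix of order at most $d$ satisfies $|\operatorname{Im}\nu|\le(1-\operatorname{Re}\nu)\cot(\pi/d)$. In particular, $|1-\nu|\le d(1-\operatorname{Re}\nu)$. Apply this to $\nu=\lambda^D$, where $D=d!$. If $|1-\nu|\le1/d$, then
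$$2D(1-|\lambda|)\ge1-|\nu|^2=2(1-\operatorname{Re}\nu)-|1-\nu|^2\ge|1-\nu|/d .$$
Otherwise $|\lambda|$ is bounded away from 1 by compactness, since eigenvalues of modulus one satisfy $\lambda^D=1$. In both cases, $\lambda$ is within $O(1-|\lambda|)$ of a $D$-th root of unity.

*The classes.* The possible eigenvalues with $2^{-j-1}<1-|\lambda|\le2^{-j}$ thus split into a bounded number of pieces of diameter $\theta2^{-j}$. On each piece,
$$\|g_\lambda-g_{\lambda'}\|_1\le\frac{2|\lambda-\lambda'|}{1-|\lambda|}\le4\theta.$$
If $1-|\lambda|\le\theta/k$, the first $k$ coefficients of $g_\lambda$ have absolute sum at most $\theta$. We split these eigenvalues into a bounded number of pieces of diameter $\theta$. There are $O(\log k)$ pieces in all. On each, $g_\lambda$ and $B_\lambda$ vary by $O(\theta)$ modulo $w^k$.

Classify $G$ by the pieces containing $\lambda_1,\dots,\lambda_n$. There are $O((\log k)^{d-1})$ classes, and discretizing the $c_j$ in (4) gives the required net in each.

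**Lower bound.** We use the following consequence of Bessel's inequality:
$$\text{if $n$ orthonormal vectors are each within $\theta$ of an $r$-dimensional space, then } r\ge(1-\theta^2)n.\tag{5}$$

Put $\gamma=(K-1)/(K+1)$, $\alpha=(\gamma/2)^{d-1}$ and $\beta=\lceil8d/\alpha\rceil$. Take $M=\Theta(\log k)$ with $\beta^{2M+1}<k$, and define blocks of lags $I_n=(\beta^{2n-1},\beta^{2n+1}]$ for $n\in[M]$. For $\omega\in\{\pm1\}^M$, let the history $a(\omega)$ have $a_{k-\ell}=(1+\omega_n)/2$ for $\ell\in I_n$, and zeros elsewhere.

We build one unit for each set $S=\{n_1>\dots>n_{d-1}\}\subseteq[M]$. In each period it performs *reset $j$* with probability $\beta^{-2n_j}$, and otherwise stays where it is. Reset $j$ leaves states below $j$ unchanged. Under treatment $b$, it sends every other state to $j+1$ with probability $(1+\gamma(2b-1))/2$, and otherwise to $j$. Then $P_0\asymp_KP_1$. The policy is a fair coin, and the outcome is the indicator of state $d$.

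The lag of the last reset $j$ falls outside $I_{n_j}$ with probability at most $1/\beta+e^{-\beta}\le2/\beta$. If all these lags fall in their blocks, the last resets occur in the order $1,\dots,d-1$. The final state is then $d$ exactly when each of them chooses $j+1$. Hence
$$\Big|\mathbf T^\star[S,t,a(\omega)]-\prod_{n\in S}\frac{1+\gamma\omega_n}2\Big|\le\frac{2d}\beta\le\frac\alpha4 .$$

A rank-$r$ approximation with error $\varepsilon\le\alpha/4$ puts all these products within $\alpha/2$ of an $r$-dimensional subspace of $L^2(\{\pm1\}^M)$. Project onto Fourier level $d-1$. The products become $\alpha\prod_{n\in S}\omega_n$, which are orthogonal. By (5), $r\ge\frac34\binom M{d-1}$. ∎

## C Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Put $n=d-1$. Let $g(\ell)$ be the dimension of the span of the words of length at most $\ell$ in two $n\times n$ matrices with independent indeterminate entries. We use two classical facts about the algebra generated by these matrices [18, 19]:

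- Its centre has transcendence degree $n^2+1$.
- It lies in the trace algebra, which is a finitely generated graded module over a finitely generated commutative graded domain of the same transcendence degree.

The first gives $g(\ell)=\Omega(\ell^{n^2+1})$, and the second gives $g(\ell)=O(\ell^{n^2+1})$.

The tensor does not depend on $t$, so its rank is that of the matrix of units by histories. The largest such rank is the dimension of the span of the columns, viewed as functions of the unit's parameters. Let $Z_b$ be the action of $P_b$ on the $n$-dimensional space of row vectors with sum zero. Telescoping gives
$$\rho P_{a_1}\cdots P_{a_{k-1}}y_{a_k}=\rho y_{a_k}+\sum_{j=1}^{k-1}(\rho P_{a_j}-\rho)Z_{a_{j+1}}\cdots Z_{a_{k-1}}y_{a_k}.$$
So the dimension is at most $2+4g(k-2)$.

For the lower bound, take $\rho$ uniform, a fair-coin policy and $y_0=y_1=y$. Given a sum-zero vector $v$ and matrices $Z_0,Z_1$, define $P_b$ by its action $Z_b$ and by $\rho P_b=\rho+(2b-1)v$. For $(v,Z_0,Z_1,y)$ near zero this is an admissible unit, because the rows sum to one, all entries are near $1/d$, and $\rho G=\rho$.

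Averaging columns over $a_1,\dots,a_{j-1}$ and taking the difference in $a_j$ gives $2vZ_{a_{j+1}}\cdots Z_{a_{k-1}}y$. Every word of length at most $k-2$ arises in this way. A linear relation among these polynomials on an open set holds identically, and is therefore a relation among the words. So the dimension is at least $g(k-2)$. ∎

**Proof of Proposition 1.** Fix $n$ and let the integer $\beta$ tend to infinity. For $j\in[n]$ put $s_j=\beta^{(2n+2)j}$ and $p_j=\beta^{2j-2n-2}$. Period $t$ is in a *$j$-burst* if $(t\bmod s_j)<p_js_j$. The reference process is deterministic, and treats exactly in the bursts. Take $k=s_n$ and $T=2k$.

Under treatment, unit $j$ moves from state 1 to state 2 with probability $\beta/(p_js_j)$. Under control, it moves from 2 to 1 with probability $1/s_j$. It makes no other moves. Its own policy is a fair coin, and its outcome is the indicator of state 2.

All but an $o(1)$ fraction of periods lie in no burst. Fix such a $t$, and put $u_j=(t\bmod s_j)/s_j$. The window contains the $j$-burst that opens the current cycle of length $s_j$. After this burst, unit $j$ is in state 2 with probability at least $1-e^{-\beta}$.

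Bursts of higher index consist of whole cycles, so they miss this one. Bursts of lower index fill at most a fraction $2p_j/\beta^2$ of it, and cause a move with probability at most $2/\beta$. Hence the mean outcome at $t$ is $e^{-u_j}+o(1)$.

For uniform $t\in[k,T]$, the vector $(u_1,\dots,u_n)$ converges in law to independent uniform variables, as one sees by writing $t$ in base $\beta^{2n+2}$. The centred slices are therefore asymptotically orthogonal, with squared norm tending to $\operatorname{Var}(e^{-u})>0.03$. By (5), accuracy $1/10$ requires rank at least $n/2$ for large $\beta$. Since $n$ is arbitrary, no uniform bound exists. ∎

## D Additional Lemmata

In Lemmas 1–3, $G$ is any stochastic matrix of order at most $d$ with a stationary law $\rho$, and $P_1,\dots,P_n\asymp_KG$ are stochastic. We may restrict to the support of $\rho$. The constants depend on neither $G$ nor $n$.

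**Lemma 1.** *We have $\rho P_1\cdots P_n\asymp_\Lambda\rho$, where $\Lambda=\Lambda(d,K)=K^{2^{d+1}}$.*

*Proof.* Let $0=u_0<u_1<\dots<u_M=1$ be the distinct values of $\rho(S)$ over sets of states $S$, so that $M<2^d$. Let $\phi$ be the probability density on $[0,1]$ that is proportional to $K^{-2j}$ on $(u_{j-1},u_j)$. Then $\Lambda^{-1}\le\phi\le\Lambda$, and $\psi(u)=\int_0^u\phi$ is concave.

Let $\mathcal C$ be the set of probability vectors $p$ with $p(S)\le\psi(\rho(S))$ for all $S$. It contains $\rho$. Taking $S$ to be a singleton or its complement shows that $p\asymp_\Lambda\rho$ for all $p\in\mathcal C$. It suffices to show that $pP\in\mathcal C$ whenever $p$ is a vertex of $\mathcal C$ and $P\asymp_KG$ is stochastic.

The function $S\mapsto\psi(\rho(S))$ is submodular. By Edmonds' greedy theorem [20], each vertex is the vector of its increments along some ordering of the states. Thus $p(x)=\int_{I_x}\phi$, where the intervals $I_x$ have lengths $\rho(x)$ and partition $[0,1]$. Write $x(v)$ for the state with $v\in I_x$.

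Fix $S$ with $u=\rho(S)\in(0,1)$. Then
$$
\begin{aligned}
(pP)(S)-\psi(u)&=\int_u^1\phi(v)P(x(v),S)\,dv-\int_0^u\phi(v)P(x(v),S^c)\,dv\\
&\le K\phi(u+)\int_u^1G(x(v),S)\,dv-K^{-1}\phi(u-)\int_0^uG(x(v),S^c)\,dv .
\end{aligned}
$$
The last two integrals are equal, because $\int_0^1G(x(v),S)\,dv=u$ by stationarity. Also $\phi(u+)=K^{-2}\phi(u-)$. So the right side is zero. ∎

**Lemma 2.** *There is $\Gamma=\Gamma(d,K)$ with the following property. If real matrices $V_s$ have zero row sums and $|V_s|\le\operatorname{diag}(\rho)G$, then*
$$\Big|\sum_{s=1}^n\mathbf 1^\top V_sP_{s+1}\cdots P_n\Big|\le\Gamma\rho .$$

*Proof.* We realize this linear response as an actual Markov chain. Put $\Lambda'=\Lambda(d,2K)$ and $\tau=1/(2K\Lambda')$. Define $p_0=\rho$ and $p_s=p_{s-1}P_s+\tau\mathbf 1^\top V_s$.

If $p_{s-1}\asymp_{\Lambda'}\rho$, then the matrix $P'_s=P_s+\tau\operatorname{diag}(p_{s-1})^{-1}V_s$ satisfies $|P'_s-P_s|\le G/(2K)$. So it is stochastic, $P_s'\asymp_{2K}G$, and $p_s=p_{s-1}P'_s$. By induction and Lemma 1, $p_s=\rho P'_1\cdots P'_s\asymp_{\Lambda'}\rho$ for all $s$.

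The sum in the statement equals $(p_n-\rho P_1\cdots P_n)/\tau$. Both vectors lie between $0$ and $\Lambda'\rho$, so $\Gamma=\Lambda'/\tau$ works. ∎

**Lemma 3.** *(a) For $\varepsilon>0$ there are $Q$ and real $\alpha_0,\dots,\alpha_Q$, depending only on $d,K,\varepsilon$, such that for all $|y|\le1$,*
$$\Big|\rho P_1\cdots P_ny-\sum_{q=0}^Q\alpha_q\Phi_q\Big|\le\varepsilon,\qquad\Phi_q=\sum\rho E_{n+1-\ell_1}G^{s_1-1}\cdots E_{n+1-\ell_q}G^{s_q-1}y .$$
*Here $E_s=(P_s-G)/K$ and $\ell_j=s_j+\dots+s_q$, and the sum is over $s_1,\dots,s_q\ge1$ with $\ell_1\le n$.*

*(b) Let $E^{(1)},\dots,E^{(q)}$ be real matrices with zero row sums and $|E^{(j)}|\le G$. As a function of $(s_1,\dots,s_q)$, the quantity $\rho E^{(1)}G^{s_1-1}\cdots E^{(q)}G^{s_q-1}y$ is a combination of products $\prod_jh_j(s_j)$ of filters of the form $uG^{s-1}v$. The absolute coefficients sum to at most $(d\Gamma)^q$.*

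*Proof.* (a) The $\Phi_q$ are the coefficients of the polynomial $\Phi(\zeta)=\rho\prod_s(G+\zeta E_s)y$, and we want to approximate $\Phi(K)$. Note that $|E_s|\le G$.

Fix $\zeta_0\in[0,K]$ and put $\tilde P_s=G+\zeta_0E_s$, so that $\tilde P_s\asymp_KG$. Let $\nu^{(q)}_s$ be the coefficient of $\zeta^q$ in $\rho\prod_{j\le s}(\tilde P_j+\zeta E_j)$. For $q\ge1$,
$$\nu_s^{(q)}=\sum_{j\le s}\nu_{j-1}^{(q-1)}E_j\tilde P_{j+1}\cdots\tilde P_s .$$
Lemma 1 gives $\nu_s^{(0)}\le\Lambda\rho$. Applying Lemma 2 with $V_j=\operatorname{diag}(\nu^{(q-1)}_{j-1})E_j/(\Lambda\Gamma^{q-1})$ gives $|\nu_s^{(q)}|\le\Lambda\Gamma^q\rho$ by induction. Hence $|\Phi|\le2\Lambda$ on the open complex neighbourhood of $[0,K]$ of radius $1/(2\Gamma)$.

Let $\varphi$ map the unit disc conformally onto this neighbourhood, with $\varphi(0)=0$ and $\varphi(r)=K$ for some $r\in(0,1)$. The Taylor coefficients of $\Phi\circ\varphi$ are at most $2\Lambda$ in modulus. Truncating its series at degree $Q$ and evaluating at $r$ therefore has error at most $2\Lambda r^{Q+1}/(1-r)$. Since $\varphi(0)=0$, the truncated value is a fixed linear combination of $\Phi_0,\dots,\Phi_Q$. Take real parts and choose $Q$ large.

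(b) Fix $E=E^{(j)}$ and states $x,x'$. Apply Lemma 2 with every $P_s=G$, letting the only nonzero row of $V_s$ be row $x$, equal to $\pm\rho(x)E(x,\cdot)$. Choosing the signs and letting $n\to\infty$ shows that
$$h^{(j)}_{xx'}(s)=\frac{\rho(x)\,(EG^{s-1})(x,x')}{\Gamma\rho(x')}$$
is a filter. The quantity in (b) equals $\Gamma^q\sum_{x_0,\dots,x_q}\rho(x_q)y(x_q)\prod_jh^{(j)}_{x_{j-1}x_j}(s_j)$. ∎

**Lemma 4.** *(a) Every filter satisfies $|h(s)|\le d2^d/s$.*

*(b) If $U$ is unitary and $\|F\|\le1$, then $\{\hat h(U)F:h\text{ a filter}\}$ has a $\theta$-net whose size depends only on $d$ and $\theta$.*

*Proof.* (a) For $1\le l\le(s-1)/d$, the Cayley–Hamilton theorem for $M^l$ gives $|h(s)|\le\sum_{j=1}^d\binom dj|h(s-jl)|$. Sum over $l$ and add the inequality $|h(s)|\le1$. This gives $\lceil s/d\rceil\,|h(s)|\le2^d$.

(b) By the spectral theorem, $\|\hat h(U)F-\hat h'(U)F\|=\|\hat h-\hat h'\|_{L^2(\mu)}$ for a measure $\mu$ on the unit circle of mass at most one. Write $\hat h=p/r$ in lowest terms. Both degrees are at most $d$, and $r$ has no zero on the circle because $|\hat h|\le1$ on the disc.

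The condition $\operatorname{Re}\hat h(w)>\tau$ is equivalent to $\operatorname{Re}(p(w)\overline{r(w)})-\tau|r(w)|^2>0$. As a function of $(w,\tau)$, the left side lies in a fixed vector space of dimension $4d+2$. So the subgraphs of the real parts have VC dimension at most $4d+2$, and the same holds for the imaginary parts. For functions bounded by one, this bounds the $L^2(\mu)$ covering numbers uniformly in $\mu$ [21, Theorem 2.6.7]. ∎

**Lemma 5.** *In the setting of Theorem 1, there is $C=C(d,K,\kappa,\delta)$ such that for all $i$, $t$ and $\eta\in(0,1)$,*
$$\mathrm E\,\big|\mathbf T^\star[i,t,A_{t-k+1:t}]-\mathbf T^\eta[i,t,A_{t-k+1:t}]\big|\le C\eta .$$

*Proof.* Let $\sigma$ be the Cesàro limit of $\rho\bar P^n$, so that $\sigma\bar P=\sigma$. Let $p=\rho P_{z_1,\star}\cdots P_{z_{t-k},\star}$ be the law at the start of the window. By Lemma 1, both are comparable to $\rho$, so $p\le C_1\sigma$.

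Define a kernel $J_{z,b}$ on pairs $(X,X')$ as follows. Draw random maps $F,F'$ of the state space, with all values independent, $F(x)\sim P_{z,b}(x,\cdot)$ and $F'(x)\sim\bar P(x,\cdot)$. Move $X$ to $F(X)$. Move $X'$ to $F(X')$ with probability $1-\eta$, and to $F'(X')$ otherwise. The two marginal kernels are $P_{z,b}$ and $P^\eta_{z,b}$, and A.1 gives $J_{z,b}\asymp_{K^2}J_{1,b}$. Put $\bar J=(J_{1,0}+J_{1,1})/2$.

*Fair-coin treatments.* Run $\bar J$ from $X_0=X'_0\sim\sigma$, using a fresh fair treatment and fresh maps $F_s,F_s'$ at step $s$. Then $X_s$ and $X'_s$ both have law $\sigma$. Fix $n$ and a state $x^*$, and define sets backwards by $S_n=\{x^*\}$ and $S_{s-1}=F_s^{-1}(S_s)$.

If $X_n=x^*\ne X'_n$, then $X'_0\in S_0$ and $X'_n\notin S_n$. So some step $s$ uses $F'_s$ and has $F_s(X'_{s-1})\in S_s$ and $F'_s(X'_{s-1})\notin S_s$. The state $X'_{s-1}$, the randomness of step $s$ and the set $S_s$ are independent. Hence
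$$\Pr[X_n=x^*\ne X'_n]\le\eta\sum_{s=1}^n\mathrm E\sum_x\sigma(x)\bar P(x,S_s)\bar P(x,S_s^c).\tag{6}$$

By stationarity, $M_s=\sigma(S_s)$ is a martingale as $s$ decreases. Fix $S$ and $x$, and put $w_b=\min\{P_{1,b}(x,S),P_{1,b}(x,S^c)\}$. Conditioning on the treatment and on all values of $F_s$ except $F_s(x)$ gives
$$\mathrm E\big[|M_{s-1}-M_s|\ \big|\ S_s=S\big]\ge\sigma(x)\frac{w_0+w_1}2\ge\kappa\,\sigma(x)\bar P(x,S)\bar P(x,S^c).\tag{7}$$
For the second inequality, suppose first that $P_{1,0}(x,S)$ and $P_{1,1}(x,S)$ lie on the same side of $1/2$. Then $(w_0+w_1)/2=\min\{\bar P(x,S),\bar P(x,S^c)\}$. Otherwise $w_0+w_1\ge\kappa$ by A.2.

The martingale takes at most $2^d$ values. For each value $v$, the process $|M_s-v|$ is a submartingale whose increment is $|M_{s-1}-M_s|$ when $M_s=v$. Therefore
$$\sum_s\mathrm E\big[|M_{s-1}-M_s|\,1\{M_s=v\}\big]\le\mathrm E|M_0-v|-|M_n-v|\le\mathrm E|M_0-M_n|\le2\sigma(x^*).$$
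Summing over $v$ and using (6) and (7), we get
$$\Pr[X_n=x^*\ne X'_n]\le C_0\eta\,\sigma(x^*),\qquad C_0=d2^{d+1}/\kappa .$$

We may assume $C_0\eta\le1/2$, since otherwise the lemma is trivial. Let $\Pi$ be the Cesàro limit of the law of $(X_n,X_n')$. It is stationary for $\bar J$, has mass at most $C_0\eta$ off the diagonal, and satisfies $\Pi(x,x)\ge\sigma(x)/2$.

*General positive treatments.* Start the pair at $X=X'\sim p$, independently of the reference process, and run it through the window with the kernels $J_{z_s,A_s}$. Its initial law is at most $2C_1\Pi$. Given the treatments, $X$ follows the true chain and $X'$ follows the smoothed one.

The current pair is a function of earlier treatments and independent randomness. So, given the pair, each value of $A_s$ has probability at least $\delta$. The unconditional law of the pair therefore evolves by stochastic matrices that are $\asymp_{K^2/\delta}\bar J$.

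Apply Lemma 1 to $\bar J$ and $\Pi$ on $d^2$ states. The law of the pair stays below $C_2\Pi$, where $C_2=2C_1\Lambda(d^2,K^2/\delta)$ does not depend on $\eta$. So the two final states differ with probability at most $C_2C_0\eta$. Since $|y|\le1$, the lemma follows. ∎
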